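\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm, algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rema}{Remark}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Adaptive Stochastic ADMM: A Proof by Two Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
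\maketitle

\begin{abstract}
\noindent The \emph{Alternating Direction Method of Multipliers (ADMM)} has a stochastic version with adaptive proximal functions, due to Zhao, Yang, Zhang and Li. Their main theorem bounds the expected objective gap plus the constraint violation. Its proof combines first order optimality conditions into a primal-dual variational inequality, and then has to remove a cross term between the two blocks.\\

\noindent We prove the same theorem, with the same constants, by comparing the value of each subproblem at its minimizer with its value at the optimal solution. The two inequalities telescope when added, and no cross term arises. We also derive the diagonal and full matrix rates from scratch. These require a term that the original statements omit, as an example shows.
\end{abstract}

\section{Introduction}
ADMM goes back to Glowinski and Marrocco~\cite{GM75} and Gabay and Mercier~\cite{GM76}. On convex problems its averaged iterates converge at the rate $O(1/T)$~\cite{HY,MS}. Wang and Banerjee~\cite{WB} gave a version that reads one example per step, and Ouyang et al.~\cite{OHTG} and Suzuki~\cite{Suz} made each step cheaper by linearizing the loss. Zhao, Yang, Zhang and Li~\cite{ZYZL} then allowed the proximal term to use a matrix $H_t$ that changes with time. Their main result, Theorem~1 of~\cite{ZYZL}, holds for arbitrary positive definite $H_t$. Their Theorems~2 and~4 specialize it to the AdaGrad matrices of~\cite{DHS,McS}.

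The proof in~\cite{ZYZL} follows~\cite{OHTG}. It stacks the primal and dual variables, introduces a monotone operator, and estimates one step with two three-point identities and a four-point identity for the cross term. It then averages and maximizes over a ball of multipliers. The simplest earlier analysis of ADMM that we know is by Lu and Yang~\cite{LY}, who treat the deterministic method. They rewrite the three updates as a proximal point step in a seminorm given by a $3\times3$ block matrix, after which a four-line argument bounds a Lagrangian gap. To reach the theorem of~\cite{ZYZL} in that way, one must verify the reformulation, add the stochastic linearization and the changing metric, and again maximize over the multiplier.\\

\noindent\textbf{Our contribution}. \ We give a proof that needs neither the operator nor the reformulation, and has no auxiliary multiplier. It uses one elementary fact twice: a convex function with a quadratic part grows quadratically away from its minimizer. If one block is set to its optimal value, the penalty term becomes the squared error of the other block. This is exactly the growth that the penalty supplied in the preceding half step, so the two cancel. For the full matrix rate, a single identity replaces the tools usually invoked, such as concavity of the trace square root~\cite{DHS}, a potential argument~\cite{GKS}, or Klein's inequality~\cite{Kwon}.

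The ingredients have precedents. The closest is the work of Yu and Neely~\cite{YN}, who combine quadratic growth with the increments of the squared multiplier. They study a different algorithm, take the growth from an added proximal term, and still have a cross term to estimate. Sabach and Teboulle~\cite{ST} base their framework on comparing augmented Lagrangian values with a feasible point. Chaining two half steps through a quantity that cancels is the pattern of Csisz\'ar and Tusn\'ady~\cite{CT} for alternating minimization. What we add is the observation that, in ADMM, the growth due to the penalty itself closes this chain.\\

\noindent\textbf{Organization}. Section~2 contains the proofs; that of the main theorem is complete in Section~2.3. Section~3 shows why the two specialized rates need a correction, and Section~4 concludes. Statements of~\cite{ZYZL} are cited from its arXiv version.

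\section{Adaptive Stochastic Alternating Direction Method of Multipliers}

\subsection{Problem Formulation}
Let $\W\subseteq\R^{d_1}$ and $\V\subseteq\R^{d_2}$ be convex sets, and let $\ell(\cdot,\xi)$ and $\varphi$ be convex functions, possibly nonsmooth. The problem is
\[
\min_{\bw\in\W,\ \bv\in\V} f(\bw,\bv):=\ell(\bw)+\varphi(\bv)\quad\text{s.t.}\quad A\bw+B\bv=\bb,
\]
where $\ell(\bw)=\E_\xi\,\ell(\bw,\xi)$. We fix an optimal solution $\bu_*=(\bw_*,\bv_*)$ and independent copies $\xi_1,\xi_2,\dots$ of $\xi$. The Euclidean norm is $\|\cdot\|$, and $\|\bx\|_M^2=\bx^\top M\bx$ for a symmetric matrix $M\succeq0$.

\subsection{Algorithm}
Fix $\beta,\eta>0$. Step $t$ of the method of~\cite{ZYZL}, recalled in Algorithm~\ref{alg}, works with
\[
\cL_t(\bw,\bv)=\langle\bg_t,\bw\rangle+\varphi(\bv)-\langle\theta_t,A\bw+B\bv-\bb\rangle+\frac\beta2\|A\bw+B\bv-\bb\|^2+\frac1{2\eta}\|\bw-\bw_t\|_{H_t}^2 .
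\]
\begin{algorithm}[htpb]
\caption{Ada-SADMM~\cite{ZYZL}.}\label{alg}
\begin{algorithmic}
\STATE Start from $\bw_1=\mathbf0$, $\bv_1=\mathbf0$, $\theta_1=\mathbf0$.
\FOR{$t=1,\dots,T$}
\STATE Take a subgradient $\bg_t$ of $\ell(\cdot,\xi_t)$ at $\bw_t$, and choose $H_t\succ0$;
\STATE $\bw_{t+1}\in\arg\min_{\bw\in\W}\cL_t(\bw,\bv_t)$;
\STATE $\bv_{t+1}\in\arg\min_{\bv\in\V}\cL_t(\bw_{t+1},\bv)$;
\STATE $\theta_{t+1}=\theta_t-\beta(A\bw_{t+1}+B\bv_{t+1}-\bb)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As is implicit in~\cite{ZYZL}, the minima are attained, the choices at step $t$ depend only on $\xi_1,\dots,\xi_t$, and the expectations below exist. For $\rho>0$, the quantity to be bounded is
\[
\Err_T=\E\big[f(\bar\bu_T)-f(\bu_*)+\rho\|A\bar\bw_T+B\bar\bv_T-\bb\|\big],
\]
where $\bar\bu_T=\frac1T\sum_{t=1}^T(\bw_t,\bv_{t+1})$ and $(\bar\bw_T,\bar\bv_T)=\frac1T\sum_{t=1}^T(\bw_{t+1},\bv_{t+1})$.

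\subsection{Analysis}
We start with the standard quadratic growth inequality.

\begin{lemma}\label{lem}
Let $M\succeq0$, and let $\Phi-\frac12\|\cdot\|_M^2$ be convex on a convex set $\mathcal X$. If $\bx_+$ minimizes $\Phi$ on $\mathcal X$, then
\[
\Phi(\bx_+)+\tfrac12\|\bx_+-\bx\|_M^2\le\Phi(\bx)\qquad\text{for all }\bx\in\mathcal X.
\]
\end{lemma}
\begin{proof}
For $0<s<1$,
\[
\Phi(\bx_+)\le\Phi\big((1-s)\bx_++s\bx\big)\le(1-s)\Phi(\bx_+)+s\Phi(\bx)-\tfrac{s(1-s)}2\|\bx_+-\bx\|_M^2 .
\]
Subtract $\Phi(\bx_+)$, divide by $s$, and let $s\to0$.
\end{proof}

The next statement is Theorem~1 of~\cite{ZYZL}, with the Bregman divergences and dual norms written out.

\begin{thm}\label{thm:main}
Put $\be_t=\bw_t-\bw_*$ and
$c_t=\frac1\eta\big(\|\be_t\|_{H_t}^2-\|\be_{t+1}\|_{H_t}^2\big)+\eta\|\bg_t\|_{H_t^{-1}}^2$.
For all $T\ge1$ and $\rho>0$, Algorithm~\ref{alg} satisfies
\[
\Err_T\le\frac1{2T}\Big(\E\sum_{t=1}^Tc_t+\beta\|B\bv_*\|^2+\frac{\rho^2}\beta\Big).
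\]
\end{thm}
\begin{proof}
Let $\bp_t=A(\bw_t-\bw_*)$ and $\bq_t=B(\bv_t-\bv_*)$, so that $\br_t:=A\bw_t+B\bv_t-\bb=\bp_t+\bq_t$. Up to additive constants, the two subproblems of step $t$ minimize
\begin{align*}
\Phi(\bw)&=\Big[\langle\bg_t,\bw-\bw_t\rangle+\tfrac1{2\eta}\|\bw-\bw_t\|_{H_t}^2\Big]-\langle\theta_t,A(\bw-\bw_*)\rangle+\tfrac\beta2\|A(\bw-\bw_*)+\bq_t\|^2,\\
\Psi(\bv)&=\varphi(\bv)-\langle\theta_t,B(\bv-\bv_*)\rangle+\tfrac\beta2\|\bp_{t+1}+B(\bv-\bv_*)\|^2 .
\end{align*}
The bracket has minimum $-\frac\eta2\|\bg_t\|^2_{H_t^{-1}}$ over $\R^{d_1}$, so $\Phi(\bw_{t+1})\ge-\frac\eta2\|\bg_t\|^2_{H_t^{-1}}-\langle\theta_t,\bp_{t+1}\rangle$. Apply Lemma~\ref{lem} to $\Phi$ at $\bw_*$ with $M=\beta A^\top A+H_t/\eta$, and to $\Psi$ at $\bv_*$ with $M=\beta B^\top B$. This gives
\begin{align}
\langle\bg_t,\be_t\rangle-\langle\theta_t,\bp_{t+1}\rangle&\le\tfrac\beta2\big(\|\bq_t\|^2-\|\bp_{t+1}\|^2\big)+\tfrac12c_t,\label{eq:w}\\
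\varphi(\bv_{t+1})-\varphi(\bv_*)-\langle\theta_t,\bq_{t+1}\rangle+\tfrac\beta2\|\br_{t+1}\|^2&\le\tfrac\beta2\big(\|\bp_{t+1}\|^2-\|\bq_{t+1}\|^2\big).\label{eq:v}
\end{align}
Squaring $\theta_{t+1}=\theta_t-\beta\br_{t+1}$ shows that $-\langle\theta_t,\br_{t+1}\rangle+\frac\beta2\|\br_{t+1}\|^2=\frac1{2\beta}(\|\theta_{t+1}\|^2-\|\theta_t\|^2)$. Hence the sum of \eqref{eq:w} and \eqref{eq:v} telescopes. As $\theta_1=\mathbf0$ and $\bq_1=-B\bv_*$, we get
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\big[\langle\bg_t,\be_t\rangle+\varphi(\bv_{t+1})-\varphi(\bv_*)\big]+\frac{\|\theta_{T+1}\|^2}{2\beta}\le\frac12\sum_{t=1}^Tc_t+\frac\beta2\|B\bv_*\|^2 .
\end{equation}
Now $\langle\bg_t,\be_t\rangle\ge\ell(\bw_t,\xi_t)-\ell(\bw_*,\xi_t)$, and $\bw_t$ is independent of $\xi_t$. By Jensen's inequality, the sum on the left therefore has expectation at least $T\,\E[f(\bar\bu_T)-f(\bu_*)]$. Finally, $\theta_{T+1}=-\beta T(A\bar\bw_T+B\bar\bv_T-\bb)$, so $(\|\theta_{T+1}\|-\rho)^2\ge0$ reads
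\[
\frac{\|\theta_{T+1}\|^2}{2\beta}\ge T\rho\|A\bar\bw_T+B\bar\bv_T-\bb\|-\frac{\rho^2}{2\beta}.
\]
Take expectations in \eqref{eq:sum} and divide by $T$.
\end{proof}

\begin{rema}
First order conditions differentiate the penalty at two different points, $(\bw_{t+1},\bv_t)$ and $(\bw_{t+1},\bv_{t+1})$. The mismatch is the cross term $\beta\langle\bp_{t+1},\bq_{t+1}-\bq_t\rangle$, which the four-point identity of~\cite{OHTG,ZYZL} and the block matrix of~\cite{LY} serve to absorb. In \eqref{eq:w} and \eqref{eq:v} the penalty is only evaluated, and both blocks see the same multiplier $\theta_t$. This is why the term never appears.
\end{rema}

\subsection{Diagonal Matrix Proximal Functions}
Both adaptive rules of~\cite{ZYZL} have the form $H_t=aI+S_t$ with $a>0$ and $S_t\succeq0$. We bound $\sum_tc_t$ along the lines of~\cite{DHS}, proving each estimate. Set $S_0=0$, $H_0=aI$ and $\Delta_t=S_t-S_{t-1}$. Since $\|\be_t\|^2_{H_t}=\|\be_t\|^2_{H_{t-1}}+\be_t^\top\Delta_t\be_t$ and $\|\be_1\|^2_{H_0}=a\|\bw_*\|^2$, telescoping in Theorem~\ref{thm:main} gives
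\begin{equation}\label{eq:ada}
\Err_T\le\frac1{2T}\Big(\E\sum_{t=1}^T\Big[\frac1\eta\be_t^\top\Delta_t\be_t+\eta\|\bg_t\|^2_{H_t^{-1}}\Big]+C\Big),\qquad
C:=\frac a\eta\|\bw_*\|^2+\beta\|B\bv_*\|^2+\frac{\rho^2}\beta .
\end{equation}
The diagonal rule takes $S_t=\diag(s_{t,1},\dots,s_{t,d_1})$, where $s_{t,i}=\|\bg_{1:t,i}\|=(\sum_{k\le t}g_{k,i}^2)^{1/2}$.

\begin{thm}\label{thm:diag}
With the diagonal rule, for all $T\ge1$ and $\rho>0$,
\[
\Err_T\le\frac1{2T}\Big(\E\Big[\Big(2\eta+\frac1\eta\max_{t\le T}\|\be_t\|_\infty^2\Big)\sum_{i=1}^{d_1}\|\bg_{1:T,i}\|\Big]+C\Big).
\]
If $\W$ contains $\mathbf0$ and has diameter $D_\infty$ in the maximum norm, then $\eta=D_\infty/\sqrt2$ gives
\[
\Err_T\le\frac1T\Big(\sqrt2D_\infty\,\E\sum_{i=1}^{d_1}\|\bg_{1:T,i}\|+\frac C2\Big).
\]
\end{thm}
\begin{proof}
The matrix $\Delta_t$ is diagonal and nonnegative, so $\be_t^\top\Delta_t\be_t\le\|\be_t\|_\infty^2\tr\Delta_t$. Also
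\[
\|\bg_t\|^2_{H_t^{-1}}=\sum_i\frac{s_{t,i}+s_{t-1,i}}{a+s_{t,i}}\,(s_{t,i}-s_{t-1,i})\le2\tr\Delta_t .
\]
Insert both bounds in \eqref{eq:ada} and use $\sum_t\tr\Delta_t=\tr S_T$. For the second claim, $\|\be_t\|_\infty\le D_\infty$ and $2\eta+D_\infty^2/\eta=2\sqrt2D_\infty$.
\end{proof}

\subsection{Full Matrix Proximal Functions}
The full matrix rule takes $S_t=G_t^{1/2}$, where $G_t=\sum_{k\le t}\bg_k\bg_k^\top$. We need two known facts: the monotonicity of the matrix square root, and the one-step form of Lemma~10 of~\cite{DHS}. One identity yields both. The eigenvector argument below is classical, and a similar computation under the trace gives a companion lower bound in~\cite[Lemma~3.2]{GT}.

\begin{prop}\label{prop}
With the full matrix rule, $\Delta_t\succeq0$ and $\|\bg_t\|^2_{H_t^{-1}}\le2\tr\Delta_t$.
\end{prop}
\begin{proof}
Drop the index $t$. Expanding $(S-\Delta)^2=S^2-\bg\bg^\top$ gives
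\begin{equation}\label{eq:sq}
\bg\bg^\top+\Delta^2=S\Delta+\Delta S .
\end{equation}
If $\Delta\bx=\lambda\bx$ with $\|\bx\|=1$, then \eqref{eq:sq} yields $\lambda^2\le2\lambda\,\bx^\top S\bx$, which excludes $\lambda<0$. Thus $\Delta\succeq0$. Next multiply \eqref{eq:sq} by $H^{-1}$ and take traces. Since $H^{-1}S=SH^{-1}\preceq I$,
\[
\|\bg\|^2_{H^{-1}}\le\|\bg\|^2_{H^{-1}}+\tr(\Delta H^{-1}\Delta)=2\tr(H^{-1}S\Delta)\le2\tr\Delta.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:full}
With the full matrix rule, for all $T\ge1$ and $\rho>0$,
\[
\Err_T\le\frac1{2T}\Big(\E\Big[\Big(2\eta+\frac1\eta\max_{t\le T}\|\be_t\|^2\Big)\tr G_T^{1/2}\Big]+C\Big).
\]
If $\W$ contains $\mathbf0$ and has Euclidean diameter $D_2$, then $\eta=D_2/\sqrt2$ gives
\[
\Err_T\le\frac1T\Big(\sqrt2D_2\,\E\tr G_T^{1/2}+\frac C2\Big).
\]
\end{thm}
\begin{proof}
By Proposition~\ref{prop}, the $t$-th summand in \eqref{eq:ada} is at most $(\|\be_t\|^2/\eta+2\eta)\tr\Delta_t$. These traces are nonnegative and add up to $\tr G_T^{1/2}$. The second claim follows from $\|\be_t\|\le D_2$.
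\end{proof}

\begin{rema}
The comparison with the best proximal function in hindsight~\cite{DHS,ZYZL} follows from the Cauchy--Schwarz inequality. For every $H\succ0$, taken diagonal in the case of the diagonal rule,
\[
(\tr S_T)^2\le\tr H\cdot\tr(H^{-1}S_T^2)=\tr H\cdot\sum_{t=1}^T\|\bg_t\|^2_{H^{-1}} .
\]
So the factor $\tr S_T$ in Theorems~\ref{thm:diag} and~\ref{thm:full} is at most $(\sum_t\|\bg_t\|^2_{H^{-1}})^{1/2}$ for every such $H$ of unit trace, even one chosen after seeing the gradients.
\end{rema}

\begin{rema}\label{rem:zero}
The proofs also cover $a=0$, provided the subproblems have minimizers. Read $H_t^{-1}$ as the pseudo-inverse and $0/0$ as $0$. Lemma~\ref{lem} allows a singular $M$, and the formula for the minimum of the bracket in $\Phi$ remains valid because $\bg_t$ lies in the range of $S_t$. Nothing else changes.
\end{rema}

\section{Example}
Theorem~\ref{thm:main} coincides with Theorem~1 of~\cite{ZYZL}. Theorems~\ref{thm:diag} and~\ref{thm:full} differ from Theorems~2 and~4 of that paper in three respects.
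\begin{enumerate}
\item[(i)] Our first diagonal bound has $1/\eta$ in place of $2/\eta$, which is an improvement.
\item[(ii)] The full matrix statement in~\cite{ZYZL} pairs the constant $\sqrt2$ with $\eta=D_2/2$. Substituting that step size into the first bound gives $3/2$. We read it as a misprint for $D_2/\sqrt2$, and do not claim $\sqrt2$ at $\eta=D_2/2$.
\item[(iii)] The summand $a\|\bw_*\|^2/\eta$ of $C$ is absent from~\cite{ZYZL}, where the part $aI$ of $H_1$ is lost in estimating $\|\be_1\|_{H_1}^2$.
\end{enumerate}
The summand in (iii) vanishes for $a=0$, a case covered by Remark~\ref{rem:zero}. For general $a>0$ the bounds are false without it, as we now show.

Work in one dimension, where the two rules agree. Let $\W=[0,1]$, $\V=\R$, $\ell(w,\xi)=|w-1|$, $\varphi=0$, $A=0$, $B=1$ and $b=0$. Then $w_*=1$ and $v_*=v_t=\theta_t=0$. Fix any $\eta,\beta,\rho>0$, and for a given $T$ take $a=\eta T$. By induction on $t\le T$,
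\[
0\le w_t\le\frac{t-1}T,\qquad g_t=-1,\qquad w_{t+1}=w_t+\frac\eta{a+\sqrt t}<w_t+\frac1T .
\]
Hence $\Err_T\ge1-\frac{T-1}{2T}>\frac12$. On the other hand, $\tr S_T=\sqrt T$ and $|w_t-w_*|\le1$. Without the summand, all the bounds are $O(T^{-1/2})$, so they fail for large $T$. The summand contributes exactly $a/(2\eta T)=\frac12$, so its coefficient cannot be lowered either.

\section{Conclusion}
The convergence theorem for adaptive stochastic ADMM follows from comparing each of the two subproblems with the optimal solution and adding the results. The penalty terms cancel from one half step to the next, and the squared multiplier left at the end measures the constraint violation. The diagonal and full matrix rates, in corrected form, then follow from a difference of squares.

\end{document}
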